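# Convergence Rates of Matrix Boosting and Quantum Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix boosting takes Hermitian matrices as weak learners. Its dual is the quantum maximum entropy problem, and its primal is the training problem of a fully visible quantum Boltzmann machine. When the weak learners commute, $O(1/\epsilon)$ iterations always reach suboptimality $\epsilon$. This manuscript determines the rate without commutativity.

- Every instance has rate $O(\ln(1/\epsilon))$, rate $O(1/\epsilon)$, or rate $O(\epsilon^{-\rho}\ln^s(1/\epsilon))$ for a rational $\rho\ge3$. The last two rates are tight whenever no weak learner vanishes on the hard core.
- The exponent satisfies $\rho\le 2^{d+1}-1$, where $d$ is the singularity degree of the dual. This is attained for every $d\ge1$, and every rational $\rho\ge3$ occurs.
- Fitting the transverse-field Ising chain on $N+1$ qubits to a mixture of two product states has $\rho=4^N-1$. For any algorithm, reaching relative entropy $1/50$ there requires couplings of total size at least $2^{2^{2N-1}}$.

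## 1 Introduction

Boosting minimizes a convex risk that often has no minimizer. Telgarsky (2012) showed that the damage is limited. The sample divides into a *hard core*, where a minimizer exists, and a weak learnable remainder. Either part alone gives the rate $O(\ln(1/\epsilon))$, and together they give $O(1/\epsilon)$. The proof rests on a generalized weak learning rate, which is positive because the dual constraints are polyhedral. Appendix F of that work shows that it can vanish for a curved constraint set.

The principal curved case is the semidefinite cone, where distributions over examples become density matrices. This is the setting of matrix boosting (Tsuda et al., 2005; Ji, 2022), quantum maximum entropy inference, and quantum Boltzmann machines (Amin et al., 2018; Kieferová and Wiebe, 2017). To the author's knowledge, the rate at which the objective converges was not known for general instances of this problem.

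The decomposition survives, but it acquires a third term. Eigenvectors can now rotate, and one must pay for the misalignment between the hard core and the leading eigenspace of the current predictor. This term decays only polynomially in the size of the weights. The resulting classification (Theorems 6.1 and 6.2) is as follows.

| Instance | Size of $\epsilon$-optimal weights | Iterations |
|---|---|---|
| weak learnable or attainable | $O(\ln(1/\epsilon))$ | $O(\ln(1/\epsilon))$ |
| split (includes all other commuting instances) | $\ln(1/\epsilon)$ | $1/\epsilon$ |
| twisted (all remaining instances) | $\epsilon^{-p}\ln^q(1/\epsilon)$, with $1\le p\le2^d-1$ | $\epsilon^{-(2p+1)}\ln^{2q}(1/\epsilon)$ |

Large exponents arise in the standard quantum Boltzmann machine. On a chain of five qubits, with a separable target of rank two, gradient descent drives the relative entropy to zero at the rate $t^{-1/255}$, up to logarithms (Theorem 7.1). A fully visible classical Boltzmann machine has rate $O(1/t)$ for every target.

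### 1.1 Outline

Section 2 describes the algorithm. Section 3 introduces the dual problem, the hard core and the singularity degree. Section 4 isolates the misalignment term and finds the size of near-optimal weights.

No generalized weak learning rate is available here, since the gradient can tend to zero far from optimality. Section 5 supplies a replacement, which turns the size of near-optimal weights into an iteration count with only a constant factor lost. Section 6 collects the rates, and Section 7 treats the Ising chain. Standard facts are listed in Appendix A, and two constructions are deferred to Appendix B.

### 1.2 Related Work

The commuting theory is due to Telgarsky (2012) and, for the exponential loss, Mukherjee et al. (2013). Two ideas of the latter are used below: charging the growth of the weights to the decrease in risk, and deriving iteration lower bounds from the size of good solutions. Their upper bound for a comparator of norm $B$ is $O(B^6/\epsilon^5)$, which is too coarse to identify exponents. Straszak and Vishnoi (2019) bound the size of near-optimal weights for classical maximum entropy.

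In the matrix setting, Tsuda et al. (2005) and Coopmans and Benedetti (2024) bound the time needed to satisfy the dual constraints approximately. By Example 5.1, this criterion does not control suboptimality. Ji (2022) proved convergence of noncommutative AdaBoost and iterative scaling, and Gao et al. (2024) studied rates near a Gibbs state, where a minimizer exists. Weis and Knauf (2012) found that quantum maximum entropy inference can be discontinuous. Weis (2014) described the closure of a Gibbs family through chains of faces, and Theorem 3.4 is a quantitative form of that description.

Facial reduction is due to Borwein and Wolkowicz (1981). Sturm (2000) introduced the singularity degree and proved error bounds with exponent $2^{-d}$, which Drusvyatskiy et al. (2017) applied to alternating projections. The repeated squaring in the lower bounds below is the mechanism of Khachiyan's semidefinite program with very large solutions; see Pataki and Touzov (2024).

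Section 5 uses the method of Kurdyka (1998), which differentiates along a definable curve of worst points. For unbounded domains, see D'Acunto and Grandjean (2005) and Do et al. (2026). The addition here is the use of convexity to compare with a path of small near-optimal solutions.

## 2 Setup

An *instance* is a list of Hermitian $m\times m$ matrices $A_1,\dots,A_n$ with operator norm $\|A_j\|\le1$. Write $A\lambda=\sum_j\lambda_jA_j$ for $\lambda\in\mathbb R^n$.

The loss $g$ is either $e^x$ or $\ln(1+e^x)$. Both satisfy $0<g''\le g'\le g$, and on any half-line $(-\infty,b]$ both $g$ and $g'$ are within constant factors of $e^x$. Set
$$f(X)=\operatorname{tr}g(X),\qquad F(\lambda)=f(A\lambda),\qquad \bar f=\inf F,\qquad \operatorname{gap}(\lambda)=F(\lambda)-\bar f .$$
Ordinary boosting is the case where $A_j$ is diagonal with entries $-y_ih_j(x_i)$.

**Routine Boost.** Start at $\lambda_0=0$. While $\nabla F(\lambda_t)\ne0$:

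1. Choose a signed coordinate vector $v$ with $\langle\nabla F(\lambda_t),v\rangle=-\|\nabla F(\lambda_t)\|_\infty$.
2. Set $\lambda_{t+1}=\lambda_t+\alpha v$, where $\alpha>0$ satisfies the Wolfe conditions
$$F(\lambda_{t+1})\le F(\lambda_t)-\tfrac{\alpha}{3}\|\nabla F(\lambda_t)\|_\infty,\qquad \langle\nabla F(\lambda_{t+1}),v\rangle\ge-\tfrac12\|\nabla F(\lambda_t)\|_\infty .$$

This is the routine of Telgarsky (2012), applied to $F$. Put $\epsilon_t=\operatorname{gap}(\lambda_t)$ and
$$T(\epsilon)=\min\{t:\epsilon_t\le\epsilon\},\qquad B(\epsilon)=\min\{\|\lambda\|_1:\operatorname{gap}(\lambda)\le\epsilon\}.$$

Throughout, $\ell=\ln(1/\epsilon)$, and $\asymp$ means equality up to constant factors. Asymptotic notation refers to $\epsilon\downarrow0$, with constants that may depend on the instance, the loss and the run. The eigenvalues of $X$ are $x_1\ge\dots\ge x_m$. The compression of $X$ to a subspace $V$ is $X|_V$.

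**Lemma 2.1.** *Each step of Boost satisfies*
$$\epsilon_t-\epsilon_{t+1}\ge\max\left\{\frac{\|\nabla F(\lambda_t)\|_\infty\|\lambda_{t+1}-\lambda_t\|_1}{3},\ \frac{\|\nabla F(\lambda_t)\|_\infty^2}{12F(\lambda_t)}\right\}.$$

*Proof.* The first bound is the first Wolfe condition. In an eigenbasis of $X$,
$$\nabla^2f(X)[Y,Y]=\sum_{i,k}|Y_{ik}|^2\,\frac{g'(x_i)-g'(x_k)}{x_i-x_k},\tag{2.1}$$
where the quotient is $g''(x_i)$ if $x_i=x_k$. Each quotient is at most $g(x_i)+g(x_k)$, so (2.1) is at most $2\|Y\|^2f(X)$. By convexity, $F\le F(\lambda_t)$ along the step. The second Wolfe condition therefore gives $\alpha\ge\|\nabla F(\lambda_t)\|_\infty/(4F(\lambda_t))$. ∎

## 3 Dual Problem

The dual variables are unnormalized density matrices under which every weak learner has zero correlation.

**Definition 3.1.** The dual feasible set is $\Phi_A=\{\psi\succeq0:\operatorname{tr}(\psi A_j)=0\text{ for all }j\}$. The *hard core* $\mathcal H\subseteq\mathbb C^m$ is the sum of the ranges of the elements of $\Phi_A$. Its dimension is $r$ and its orthogonal projector is $P$. The instance is *weak learnable* if $r=0$, *attainable* if $r=m$, and *mixed* otherwise.

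In ordinary boosting, one combination of weak learners vanishes on the hard core and is correct everywhere else. With matrices, the complement of the hard core may have to be removed in stages.

**Definition 3.2.** A *reduction chain* of length $d$ consists of $Z_1,\dots,Z_d\in\operatorname{Im}(A)$ and subspaces $\mathbb C^m=V_0\supsetneq\dots\supsetneq V_d=\mathcal H$ such that $Z_k|_{V_{k-1}}$ is negative semidefinite with kernel $V_k$. The *singularity degree* is the least length of such a chain.

To see that chains exist, suppose $V\supsetneq\mathcal H$. No element of $\Phi_A$ is positive definite on $V$, so a separating hyperplane gives $Z\in\operatorname{Im}(A)$ with $0\ne Z|_V\preceq0$. The kernel of any such $Z|_V$ contains $\mathcal H$, because $\operatorname{tr}(\psi Z)=0$ on $\Phi_A$. Replace $V$ by this kernel and repeat.

**Lemma 3.3.** *On the space $\mathcal C=\{X|_{\mathcal H}:X\in\operatorname{Im}(A)\}$, the function $f$ has compact level sets and a unique minimizer $C_*$. On bounded subsets of $\mathcal C$, $f(C)-f(C_*)\asymp\|C-C_*\|^2$.*

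*Proof.* A finite sum of elements of $\Phi_A$ is positive definite on $\mathcal H$ and orthogonal to $\mathcal C$. Thus every nonzero $C\in\mathcal C$ has a positive eigenvalue. By compactness, its largest eigenvalue is at least a constant times $\|C\|$, so level sets are compact. By (2.1), the Hessian of $f$ has positive upper and lower bounds on bounded sets. ∎

When $r=0$, read $f(C_*)=0$. The next result shows that the hard core determines the infimum, and that each stage of a chain costs at most one squaring.

**Theorem 3.4.** *For every instance, $\bar f=f(C_*)$. If there is a reduction chain of length $d\ge1$, then*
$$B(\epsilon)=O\big(\epsilon^{-(2^d-1)}\big).$$
*If moreover $C_*=0$, then $B(\epsilon)=O\big(\epsilon(\ell/\epsilon)^{2^{d-1}}\big)$.*

*Proof.* Interlacing and $g>0$ give $f(X)\ge f(X|_{\mathcal H})$, so $\bar f\ge f(C_*)$. The case $d=0$ is trivial.

Choose $X_*\in\operatorname{Im}(A)$ with $X_*|_{\mathcal H}=C_*$, taking $X_*=0$ if $C_*=0$. Let $D=C_*\oplus(-\ell I)$ on $\mathcal H\oplus\mathcal H^\perp$, and let $Y_d=X_*-D$. The proof constructs $Y_{k-1}=Y_k+\beta_kZ_k$ so that
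$$Y_k|_{V_k}\preceq(d-k)\epsilon I\qquad(k=d,\dots,0).$$
This holds for $k=d$.

Given $Y_k$, write $V_{k-1}=V_k\oplus U_k$ orthogonally, and let $W_k$ be the block of $Y_k$ between $V_k$ and $U_k$. The compression $Z_k|_{V_{k-1}}$ is zero outside its $U_k$ block, where it is at most $-cI$ for a constant $c>0$. For $v\in V_k$ and $u\in U_k$,
$$\langle v+u,Y_{k-1}(v+u)\rangle\le(d-k+1)\epsilon|v|^2+\big(\|W_k\|^2/\epsilon+\|Y_k\|-c\beta_k\big)|u|^2 .$$
It therefore suffices to take $\beta_k=(\|W_k\|^2/\epsilon+\|Y_k\|)/c$.

Put $M_k=(1+\|Y_k\|)/\epsilon$, so that $M_{k-1}=O(M_k^2)$. The first stage is cheaper, because $W_d$ is a block of $X_*$. It gives $M_{d-1}=O(\epsilon^{-2})$ in general, and $M_{d-1}=O(\ell/\epsilon)$ when $X_*=0$. Hence
$$X:=Y_0+D=X_*+\sum_k\beta_kZ_k$$
has norm within the claimed bounds, and so does a suitable preimage under $A$.

Finally, $X\preceq D+d\epsilon I$, so $f(X)\le f(C_*)+O(\epsilon)$. Rescaling $\epsilon$ by a constant finishes the proof. ∎

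**Remark 3.5.** For the exponential loss, optimality of $C_*$ gives $\psi_*:=e^{C_*}\oplus0\in\Phi_A$. By Klein's inequality, $\psi_*$ maximizes the entropy $\operatorname{tr}(\psi-\psi\ln\psi)$ over $\Phi_A$. Moreover
$$\operatorname{gap}(\lambda)=\operatorname{tr}\psi_*(\ln\psi_*-A\lambda)-\operatorname{tr}\psi_*+\operatorname{tr}e^{A\lambda}.$$
The rates below are thus also the rates at which the dual iterates $e^{A\lambda_t}$ approach $\psi_*$ in relative entropy.

## 4 Optimization Structure

In this section the instance is mixed.

### 4.1 Misalignment

For Hermitian $X$, define the *misalignment*
$$\kappa(X)=x_1+\dots+x_r-\operatorname{tr}(PX).$$
By Ky Fan's principle it is nonnegative, and it vanishes when $\mathcal H$ is a leading eigenspace of $X$. The first and last terms in the next result are the attainable and weak learnable parts of the commuting theory.

**Theorem 4.1.** *For $X=A\lambda$ and $C=X|_{\mathcal H}$,*
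$$\operatorname{gap}(\lambda)\asymp\|C-C_*\|^2+\kappa(X)+e^{x_{r+1}},$$
*uniformly over any set of $\lambda$ on which either side is bounded.*

*Proof.* Let $\xi_1\ge\dots\ge\xi_r$ be the eigenvalues of $C$. Interlacing gives $x_i\ge\xi_i$, and $\kappa(X)=\sum_{i\le r}(x_i-\xi_i)$. By Theorem 3.4,
$$\operatorname{gap}(\lambda)=\big(f(C)-f(C_*)\big)+\sum_{i\le r}\big(g(x_i)-g(\xi_i)\big)+\sum_{i>r}g(x_i),$$
and all three terms are nonnegative. A bound on either side of the claim bounds $C$ and $x_1,\dots,x_r$. The three terms are then comparable to $\|C-C_*\|^2$, $\kappa(X)$ and $e^{x_{r+1}}$ respectively. ∎

In particular, a mixed instance has no minimizer. The polynomial lower bounds on $B$ all come from the following inequality. It says that a matrix entry leading out of the hard core must be paid for by a large diagonal difference.

**Lemma 4.2.** *Let $X$ be Hermitian and $\delta\ge\kappa(X)$. For unit vectors $u\in\mathcal H$ and $v\perp\mathcal H$,*
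$$|\langle v,Xu\rangle|^2\le\delta\big(\delta+\langle u,Xu\rangle-\langle v,Xv\rangle\big).$$

*Proof.* For a unit vector $w\in\operatorname{span}(u,v)$, the matrix $P-uu^*+ww^*$ is a projector of rank $r$. Ky Fan's principle gives $\langle w,Xw\rangle\le\langle u,Xu\rangle+\delta$. So $(\langle u,Xu\rangle+\delta)I-X$ is positive semidefinite on $\operatorname{span}(u,v)$. Take its determinant. ∎

### 4.2 The Size of Near-Optimal Weights

**Definition 4.3.** A mixed instance is *split* if $\operatorname{Im}(A)$ contains matrices $C_*\oplus R$ and $0\oplus S$ on $\mathcal H\oplus\mathcal H^\perp$, with $R$ arbitrary and $S\prec0$. Otherwise it is *twisted*.

Commuting mixed instances are split. In a common eigenbasis, the diagonal part of a feasible $\psi$ is feasible, so $\mathcal H$ is a coordinate subspace. The matrix $S$ then comes from Telgarsky (2012, Section 5.3).

**Theorem 4.4.** *A split instance has $B(\epsilon)\asymp\ell$. A twisted instance of singularity degree $d$ has $B(\epsilon)\asymp\epsilon^{-p}\ell^q$, with $p,q$ rational and $1\le p\le2^d-1$.*

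*Proof.* (The form of $B$.) For $\epsilon,L>0$, define
$$b(\epsilon,L)=\min\big\{\|\lambda\|_1:\ \|C-C_*\|^2+\kappa(X)\le\epsilon,\ x_{r+1}\le-L\big\},$$
where $X=A\lambda$ and $C=X|_{\mathcal H}$. By Theorem 4.1 this is finite, and $b(\epsilon):=b(\epsilon,\ell)$ satisfies
$$B(K\epsilon)\le b(\epsilon)\le B(\epsilon/K)$$
for a constant $K$. Also $b(\epsilon)\ge\ell$, since $\|X\|\le\|\lambda\|_1$.

The function $b(\cdot,\cdot)$ is semialgebraic, so some nonzero polynomial vanishes at all points $(\epsilon,\ell,b(\epsilon))$. The ratio of any two of its monomials is a definable function of $\epsilon$, and therefore has a limit in $[0,\infty]$ (Appendix A). A dominant monomial must be cancelled, so some two distinct monomials have a ratio with a finite positive limit. Their degrees in $b$ differ, because $\epsilon^i\ell^j$ has such a limit only when $i=j=0$. Hence $B\asymp b\asymp\epsilon^{-p}\ell^q$ with $p,q$ rational. Theorem 3.4 gives $p\le2^d-1$.

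(Split instances.) The matrices $C_*\oplus(R+K\ell S)$, for a large constant $K$, give $B=O(\ell)$. The reverse bound follows from $b(\epsilon)\ge\ell$.

(Twisted instances.) It remains to show that $p<1$ forces the instance to be split. If $p<1$, there are $X_i\in\operatorname{Im}(A)$ with gap at most $\delta_i\to0$ and $\delta_i\|X_i\|\to0$. By Theorem 4.1, $X_i|_{\mathcal H}\to C_*$. By Lemma 4.2, the off-diagonal block $(I-P)X_iP$ tends to zero.

The linear map $X\mapsto(X|_{\mathcal H},(I-P)XP)$ on $\operatorname{Im}(A)$ has closed range and a bounded right inverse on that range. So $X_i$ can be changed by $o(1)$, within $\operatorname{Im}(A)$, into a matrix $C_*\oplus R_i$. Its $(r+1)$st eigenvalue tends to $-\infty$ by Theorem 4.1, and hence so does the largest eigenvalue of $R_i$. Then $S=R_i-R_1$ is negative definite for large $i$. ∎

## 5 Replacing the Generalized Weak Learning Rate

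In the commuting theory, $\operatorname{gap}(\lambda)=O(\|\nabla F(\lambda)\|)$ on the initial level set. With matrices, no function of the gradient that vanishes continuously at zero can bound the gap.

**Example 5.1.** Take the exponential loss and $A(a,b)=\begin{pmatrix}0&a\\a&-b\end{pmatrix}$, so that $\bar f=1$. Let $b=2a^2\to\infty$. Then $e^{A(a,b)}\to\operatorname{diag}(\sqrt e,0)$. The gradient tends to zero, while $F\to\sqrt e\in(\bar f,F(0))$.

The points in this example are much larger than other points with the same risk. The remedy is an inequality that degrades with $|\lambda|$, but slowly enough that a descent method never reaches such points.

In this section $|\cdot|$ is the Euclidean norm. The function $F$ may be any definable convex $C^1$ function whose infimum is finite and unattained. A *gauge* is a function $\beta(\epsilon)=\ell$, or $\beta(\epsilon)=\epsilon^{-p}\ell^q$ with $p>0$. Both $\beta$ and $|\beta'|$ are decreasing near $0$.

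**Lemma 5.2.** *Suppose $B=O(\beta)$ for a gauge $\beta$. There are constants $K,\bar\epsilon>0$ and a nonnegative, nonincreasing, integrable function $\omega$ on $(0,\bar\epsilon]$, with $\omega\beta=O(|\beta'|)$, such that*
$$\frac1{|\nabla F(\lambda)|}\le K|\beta'(\epsilon)|+\omega(\epsilon)(1+|\lambda|)\qquad\text{whenever }\epsilon=\operatorname{gap}(\lambda)\le\bar\epsilon .$$

*Proof.* Choose a definable curve $\mu(\epsilon)$ with $\operatorname{gap}(\mu(\epsilon))\le\epsilon$ and $|\mu|=O(\beta)$. Each ratio $\mu_j'/\beta'$ has a limit, which is finite by l'Hôpital's rule. Thus $|\mu'|\le K_0|\beta'|$ near $0$. Put $K=K_0+1$ and
$$\omega(\epsilon)=\sup_{\operatorname{gap}(\lambda)=\epsilon}\frac{\big(|\nabla F(\lambda)|^{-1}-K|\beta'(\epsilon)|\big)_+}{1+|\lambda|}.$$
This is finite, since convexity gives $\epsilon/2\le|\nabla F(\lambda)|\,|\lambda-\mu(\epsilon/2)|$. It is definable, so near $0$ it is either zero or positive. In the first case the proof is complete.

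In the second case, choose a definable curve $\lambda(\epsilon)$ achieving at least half the supremum. Differentiating $\operatorname{gap}(\lambda(\epsilon))=\epsilon$ gives
$$\langle\nabla F(\lambda),\lambda'\rangle=1.\tag{5.1}$$
If $\lambda-\mu$ were bounded, l'Hôpital's rule would give $|\lambda'-\mu'|=o(|\beta'|)$. Then (5.1) would give $|\nabla F(\lambda)|^{-1}\le K|\beta'|$, contrary to $\omega>0$. Hence $\lambda-\mu=R\theta$, where $|\theta|=1$, $R\to\infty$ as $\epsilon\downarrow0$, and $R'\le0$ near $0$.

By convexity, $R\langle\nabla F(\lambda),\theta\rangle\ge F(\lambda)-F(\mu)\ge0$. The radial part of $\lambda'=\mu'+R'\theta+R\theta'$ therefore contributes a nonpositive amount to (5.1), and
$$|\nabla F(\lambda)|^{-1}\le K_0|\beta'|+(|\lambda|+|\mu|)\,|\theta'| .$$

The curve $\theta$ is bounded and definable, so $|\theta'|$ is integrable. The function $|\beta'|/\beta$ is not integrable, and the ratio of the two has a limit. Thus $|\theta'|=o(|\beta'|/\beta)$, and so $|\mu||\theta'|\le|\beta'|$ near $0$. It follows that $\omega\le2|\theta'|$.

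Finally, $\omega$ is monotone near $0$. If it is nondecreasing, replace it by a constant upper bound. ∎

**Definition 5.3.** A sequence $(\lambda_t)$ is a *descent sequence* if, for some $c>0$ and all $t$,
$$\epsilon_t-\epsilon_{t+1}\ge c\,|\nabla F(\lambda_t)|\,|\lambda_{t+1}-\lambda_t|\quad\text{and}\quad\epsilon_t-\epsilon_{t+1}\ge c\,|\nabla F(\lambda_t)|^2 .\tag{5.2}$$
It has *short steps* if also $\epsilon_t-\epsilon_{t+1}\ge c\,|\lambda_{t+1}-\lambda_t|^2$ for some $c>0$ and all large $t$.

**Theorem 5.4.** *Let $\beta$ be a gauge and $(\lambda_t)$ a descent sequence.*

1. *If $B=O(\beta)$, then $\epsilon_t\to0$, $|\lambda_t|=O(\beta(\epsilon_t))$, and $T(\epsilon)=O(\epsilon\beta'(\epsilon)^2)$.*
2. *Suppose $B\asymp\beta$ and the steps are short. If $\beta=\epsilon^{-p}\ell^q$ with $p>0$, then $T(\epsilon)\asymp\beta(\epsilon)^2/\epsilon$. If $\beta=\ell$, then $T(\epsilon)$ is not $o(1/\epsilon)$.*

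*Proof.* (Convergence.) Suppose $\epsilon_t\downarrow a>0$, and fix $\mu$ with gap at most $a/2$. Convexity gives $|\nabla F(\lambda_t)|\ge a/(2|\lambda_t-\mu|)$. By the first part of (5.2),
$$|\lambda_{t+1}-\mu|\le\Big(1+\frac{2(\epsilon_t-\epsilon_{t+1})}{ca}\Big)|\lambda_t-\mu| .$$
So the iterates are bounded and the gradients are bounded below. This contradicts the second part of (5.2).

(Upper bound.) Put $u_t=1+|\lambda_t|$. For large $t$, Lemma 5.2, the first part of (5.2), and the monotonicity of $\omega$ and $|\beta'|$ give
$$u_{t+1}\le\Big(1+\frac1c\int_{\epsilon_{t+1}}^{\epsilon_t}\omega\Big)u_t+\frac Kc\big(\beta(\epsilon_{t+1})-\beta(\epsilon_t)\big).$$
The multiplicative factors have a finite product and the additive terms telescope. Hence $u_t=O(\beta(\epsilon_t))$.

Lemma 5.2 now gives $|\nabla F(\lambda_t)|=\Omega(1/|\beta'(\epsilon_t)|)$. By the second part of (5.2), only $O(\delta\beta'(\delta)^2)$ iterations have $\epsilon_t\in(\delta,2\delta]$. These counts grow geometrically as $\delta$ is halved, and summing them proves (1).

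(Lower bound, $p>0$.) Let $s=T(M\epsilon)$ for a constant $M$. Short steps are bounded, so (1) applied at time $s-1$ gives $|\lambda_s|\le K_1\beta(M\epsilon)$ for small $\epsilon$, with $K_1$ independent of $M$. Also $|\lambda_{T(\epsilon)}|\ge c_1\beta(\epsilon)$, since $B\asymp\beta$. As $\beta(M\epsilon)/\beta(\epsilon)\to M^{-p}$, a large $M$ gives
$$\tfrac{c_1}2\beta(\epsilon)\le\sum_{t=s}^{T(\epsilon)-1}|\lambda_{t+1}-\lambda_t|\le\sqrt{T(\epsilon)M\epsilon/c}.$$
This matches (1), because $|\beta'|\asymp\beta/\epsilon$.

(Lower bound, $\beta=\ell$.) If $T(\epsilon)=o(1/\epsilon)$, then $t\epsilon_t\to0$, and $|\lambda_{2t}-\lambda_t|\le\sqrt{t\epsilon_t/c}\to0$. Hence $|\lambda_{2^k}|=o(k)$. But $\|\lambda_{2^k}\|_1\ge B(\epsilon_{2^k})=\Omega(k)$. ∎

## 6 Convergence Rates

### 6.1 Weak Learnability and Attainability

The two extreme cases behave as they do in the commuting theory.

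**Theorem 6.1.** *If $r\in\{0,m\}$, then Boost has $T(\epsilon)=O(\ln(1/\epsilon))$.*

*Proof.* If $r=0$, then $\bar f=0$ by Theorem 3.4, so some $\bar\lambda$ has $A\bar\lambda\preceq-I$. On the initial level set,
$$\|\bar\lambda\|_1\|\nabla F(\lambda)\|_\infty\ge-\operatorname{tr}\big(g'(A\lambda)A\bar\lambda\big)\ge\operatorname{tr}g'(A\lambda)=\Omega(F(\lambda)).$$
If $r=m$, then $f$ is strongly convex on its compact initial level set in $\operatorname{Im}(A)$, so $\|\nabla F(\lambda)\|_\infty^2=\Omega(\operatorname{gap}(\lambda))$. In both cases, Lemma 2.1 shows that each step removes a constant fraction of the gap. ∎

### 6.2 General Setting

Call an instance *non-abstaining* if $A_j|_{\mathcal H}\ne0$ for every $j$. Mixed diagonal instances with entries $\pm1$ always have this property. Lower bounds need some such condition, since a weak learner that vanishes on the hard core can receive a huge weight in one step (Telgarsky, 2012, end of Section 6.3).

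**Theorem 6.2.** *Run Boost on a mixed instance of singularity degree $d$.*

1. *If the instance is split, then $T(\epsilon)=O(1/\epsilon)$. If it is also non-abstaining, then $T(\epsilon)$ is not $o(1/\epsilon)$.*
2. *If the instance is twisted, with $p,q$ as in Theorem 4.4, then*
$$T(\epsilon)=O\big(B(\epsilon)^2/\epsilon\big)=O\big(\epsilon^{-(2^{d+1}-1)}\big).$$
*If it is also non-abstaining, then*
$$T(\epsilon)\asymp B(\epsilon)^2/\epsilon\asymp\epsilon^{-\rho}\ell^{2q},\qquad\rho:=2p+1\in\mathbb Q\cap[3,\,2^{d+1}-1].$$

*Gradient descent on $F$ or $\ln F$, with a sufficiently small constant step, satisfies all of these bounds on every mixed instance, whether or not it is non-abstaining.*

*Proof.* Lemma 2.1 shows that Boost generates a descent sequence. For gradient descent, $F$ stays in $[\bar f,F(0)]$ with $\bar f>0$, and (2.1) bounds the Hessian on level sets. The usual descent lemma then gives a descent sequence with short steps. By Theorems 3.4, 4.4 and 5.4, it remains to show that Boost has short steps on a non-abstaining instance.

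Let $X\in\operatorname{Im}(A)$ have small gap, and let $P_X$ project onto its $r$ leading eigenvectors. In an eigenbasis of $X$,
$$\kappa(X)=\sum_{i\le r}x_i(1-P_{ii})-\sum_{i>r}x_iP_{ii}\ge\tfrac12(x_r-x_{r+1})\|P_X-P\|_F^2 .$$
As the gap tends to zero, $x_1,\dots,x_r$ stay bounded, $x_{r+1}\to-\infty$, and $\kappa(X)\to0$. Hence $P_X\to P$, and $\|P_XA_jP_X\|_F$ is bounded below for every $j$. Keeping the terms with $i,k\le r$ in (2.1) gives $\nabla^2f(X)[A_j,A_j]\ge c>0$.

For large $t$ this bound holds along the whole step, so
$$0\le\epsilon_t-\epsilon_{t+1}\le\alpha\|\nabla F(\lambda_t)\|_\infty-c\alpha^2/2 .$$
Thus $\|\nabla F(\lambda_t)\|_\infty\ge c\alpha/2$, and Lemma 2.1 gives $\epsilon_t-\epsilon_{t+1}\ge c\alpha^2/6$. ∎

### 6.3 Which Exponents Occur

Theorem 6.2 leaves no exponents between $1$ and $3$ for non-abstaining instances. The next two results show that its other restrictions are also sharp. Both hold for either loss.

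**Theorem 6.3.** *For every $d\ge1$ there is a non-abstaining instance of singularity degree $d$, with $m=d+2$ and $n=d+1$, for which $T(\epsilon)\asymp\epsilon^{-(2^{d+1}-1)}$.*

*Proof.* Take an orthonormal basis $u,u',e_1,\dots,e_d$. Put $S_k=e_ku^*+ue_k^*$ and $S_0=0$, and define
$$Z_k=-e_ke_k^*+S_{k-1},\qquad M=uu^*-2u'u'^*+S_d .$$
The weak learners are $M,M+Z_1,\dots,M+Z_d$, scaled to have norm at most one.

The matrices $Z_1,\dots,Z_d$ remove $e_1,\dots,e_d$ in turn, and $2uu^*+u'u'^*\in\Phi_A$. So they form a reduction chain ending at $\mathcal H=\operatorname{span}(u,u')$, and the instance is non-abstaining.

Let $X=\mu M+\sum_k\beta_kZ_k$ have gap at most $\epsilon$. Then $X|_{\mathcal H}=\operatorname{diag}(\mu,-2\mu)$. By Theorem 4.1, $\kappa(X)\le K\epsilon$, and $\mu$ tends to the minimizer of $g(\mu)+g(-2\mu)$, which is nonzero. Set $\beta_{d+1}=\mu$. Lemma 4.2, applied to $u$ and $e_k$, gives
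$$\beta_{k+1}^2\le K\epsilon(K\epsilon+\mu+\beta_k)\qquad(k=d,\dots,1).$$
By downward induction $\beta_k=\Omega(\beta_{k+1}^2/\epsilon)$, so $B(\epsilon)=\Omega(\epsilon^{-(2^d-1)})$. By Theorem 3.4, this is tight and no shorter chain exists. Apply Theorem 6.2. ∎

**Theorem 6.4.** *Every rational $\rho\ge3$ is the exponent of some non-abstaining twisted instance.*

The construction is in Appendix B.1.

## 7 The Transverse-Field Ising Chain

The quantum Boltzmann machine of Amin et al. (2018) is the transverse-field Ising model. On a path of qubits $0,\dots,N$, with $N\ge1$, it is
$$H_\theta=\sum_{i=0}^N\big(h_i\sigma^z_i+\Gamma_i\sigma^x_i\big)+\sum_{i=1}^NJ_i\,\sigma^z_{i-1}\sigma^z_i,\qquad\varrho_\theta=\frac{e^{H_\theta}}{\operatorname{tr}e^{H_\theta}},\qquad\theta=(h,\Gamma,J).$$
Training minimizes the relative entropy $D(\tau\|\varrho_\theta)=\operatorname{tr}\tau(\ln\tau-\ln\varrho_\theta)$ to a target $\tau$. Take
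$$\tau=\tfrac12(u_0u_0^*+u_1u_1^*),\qquad u_0=|0\rangle|0\rangle^{\otimes N},\qquad u_1=|1\rangle|+\rangle^{\otimes N}.$$

This is matrix boosting with the exponential loss. Each Pauli term $G$ of the model gives the weak learner $(G-\operatorname{tr}(\tau G)I)/2$, and $D(\tau\|\varrho_\theta)=\ln(F(2\theta)/2)$.

**Theorem 7.1.** *The infimum of $D(\tau\|\varrho_\theta)$ is zero, and the following hold.*

1. *For every $N\ge1$ and $0<\epsilon\le1/50$, any $\theta$ with $D(\tau\|\varrho_\theta)\le\epsilon$ satisfies*
$$\|\theta\|_1\ge8\epsilon\Big(\frac{\ln(1/\epsilon)}{32\epsilon}\Big)^{2^{2N-1}}.$$
*In particular, $D(\tau\|\varrho_\theta)\le1/50$ forces $\|\theta\|_1\ge2^{2^{2N-1}}$.*
2. *For fixed $N$, both Boost and gradient descent with a small constant step reach relative entropy $\epsilon$ after*
$$\Theta\Big(\epsilon^{-(4^N-1)}\ln^{4^N}(1/\epsilon)\Big)$$
*iterations.*

The reason is that the constraints determine the state one term at a time. Once a Pauli operator is known to equal $1$ for one value of qubit $0$, the next operator, which anticommutes with it, has mean zero there. That operator must then equal $1$ for the other value of qubit $0$. Each such deduction costs a squaring.

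*Proof.* (The hard core.) Define $G_1,\dots,G_{2N}$ by
$$G_1=\sigma^z_1,\qquad G_{2i}=\sigma^x_i,\qquad G_{2i+1}=\sigma^z_i\sigma^z_{i+1}.$$
Consecutive members anticommute, and each has mean $1/2$ under $\tau$. Let $Q_k$ project qubit $0$ onto $|0\rangle$ for odd $k$ and onto $|1\rangle$ for even $k$. Put
$$Z_1=-Q_1(I-G_1),\qquad Z_k=G_k-Q_k=-Q_k(I-G_k)+Q_{k-1}G_k\quad(k\ge2).$$
These are combinations of $I$ and terms of the model, with mean zero under $\tau$. So they lie in $\operatorname{Im}(A)$.

Let $V_k=\{v:Q_j(I-G_j)v=0\text{ for all }j\le k\}$. If $k\ge2$ and $v\in V_{k-1}$, then $w=Q_{k-1}v$ is fixed by $G_{k-1}$, and anticommutation gives $\langle w,G_kw\rangle=0$. Thus $Q_{k-1}G_k$ compresses to zero on $V_{k-1}$. Hence each $Z_k|_{V_{k-1}}$ is negative semidefinite with kernel $V_k$.

Since $V_{2N}=\operatorname{span}(u_0,u_1)$ and $\tau\in\Phi_A$, this is a reduction chain, and $P=2\tau$. Every element of $\mathcal C$ is traceless, so $C_*=0$ and $\bar f=2$. The infimum of the relative entropy is therefore zero, and Theorem 3.4 gives
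$$B(\epsilon)=O\big(\epsilon(\ell/\epsilon)^{2^{2N-1}}\big).\tag{7.1}$$

(Part 1.) Let $\delta=2\epsilon\le1/25$ and $X=\ln(2\varrho_\theta)$, which differs from $H_\theta$ by a multiple of $I$. Then
$$\operatorname{tr}e^X-2-\operatorname{tr}(PX)=2D(\tau\|\varrho_\theta)\le\delta.\tag{7.2}$$
Applying $e^x\ge1+x$ to $x_1$ and $x_2$ gives $\kappa(X)\le\delta$.

Write $a_k=\langle u_k,Xu_k\rangle$. For any unit $v\perp\mathcal H$, (7.2) and Peierls' inequality give
$$\sum_{k=0,1}(e^{a_k}-1-a_k)+e^{\langle v,Xv\rangle}\le\delta .$$
Hence $a_1\ge-1$ and $\langle v,Xv\rangle\le\ln\delta$. For $v=\sigma_i^zu_1$ with $i\ge1$, the difference $a_1-\langle v,Xv\rangle$ equals $2\Gamma_i$. Therefore
$$\Gamma_i\ge\tfrac12\big(\ln(1/\delta)-1\big)\ge\max\{1,\ell/4\}\qquad(1\le i\le N).$$

Set $J_{N+1}=0$. Apply Lemma 4.2 to the pairs $(u_1,\sigma^z_iu_1)$, $(u_1,\sigma^z_{i-1}\sigma^z_iu_1)$ and $(u_0,\sigma^x_iu_0)$. This gives, respectively,
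$$h_i^2\le\delta(\delta+2\Gamma_i)\qquad(2\le i\le N),\tag{7.3}$$
$$J_i^2\le\delta(\delta+2\Gamma_{i-1}+2\Gamma_i)\qquad(2\le i\le N),\tag{7.4}$$
$$\Gamma_i^2\le\delta(\delta+2h_i+2J_i+2J_{i+1})\qquad(1\le i\le N).\tag{7.5}$$
By (7.3), $|h_i|\le\Gamma_i$ for $i\ge2$.

Now descend from $i=N$, maintaining $J_{i+1}\le\Gamma_i$, which holds initially. For $i\ge2$, (7.5) gives $\Gamma_i^2/\delta\le5\Gamma_i+2J_i$, so
$$J_i\ge\Gamma_i^2/(4\delta)\ge\Gamma_i .$$
Then (7.4) gives $J_i^2/\delta\le3J_i+2\Gamma_{i-1}$, so
$$\Gamma_{i-1}\ge J_i^2/(4\delta)\ge J_i .$$
At $i=1$, (7.5) likewise gives $h_1+J_1\ge\Gamma_1^2/(4\delta)$.

Divide each of the $2N$ numbers $\Gamma_N,J_N,\Gamma_{N-1},\dots,J_2,\Gamma_1,h_1+J_1$ by $4\delta$. Each quotient is at least the square of the one before. Hence
$$\|\theta\|_1\ge h_1+J_1\ge4\delta\big(\Gamma_N/(4\delta)\big)^{2^{2N-1}},$$
which proves the bound. At $\epsilon=1/50$ it exceeds $0.16\cdot6^{2^{2N-1}}\ge2^{2^{2N-1}}$.

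(Part 2.) Part 1 and (7.1) give $B(\epsilon)\asymp\epsilon(\ell/\epsilon)^{2^{2N-1}}$. The instance is non-abstaining: $\langle u_1,\sigma_0^xu_0\rangle\ne0$, and every other term of the model has different means in $u_0$ and $u_1$. Apply Theorem 6.2. ∎

Part 1 concerns the parameters themselves, so it applies to every training method. Written in ordinary binary notation, a solution of constant accuracy needs exponentially many bits in $N$. The criterion is relative entropy, which is the training objective. No such claim is made for trace distance or for approximate matching of expectations.

The phenomenon does not depend on leaving local terms out of the model.

**Corollary 7.2.** *For each $N\ge1$ there is a target on $13N+1$ qubits with the following property. For the model containing all Pauli strings of weight at most $8$, the infimum of the relative entropy is zero and the bound of Theorem 7.1(1) holds.*

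The proof is in Appendix B.2.

## References

- M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy, and R. Melko. Quantum Boltzmann machine. *Physical Review X*, 8, 2018.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83, 1981.
- L. Coopmans and M. Benedetti. On the sample complexity of quantum Boltzmann machine learning. *Communications Physics*, 7, 2024.
- D. D'Acunto and V. Grandjean. A gradient inequality at infinity for tame functions. *Revista Matemática Complutense*, 18, 2005.
- T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.
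- D. Drusvyatskiy, G. Li, and H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. *Mathematical Programming*, 162, 2017.
- M. Gao, Z. Ji, and F. Wei. Quantum maximum entropy inference and Hamiltonian learning. arXiv preprint, 2024.
- Z. Ji. Classical and quantum iterative optimization algorithms based on matrix Legendre-Bregman projections. arXiv preprint, 2022.
- M. Kieferová and N. Wiebe. Tomography and generative training with quantum Boltzmann machines. *Physical Review A*, 96, 2017.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 1998.
- I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14, 2013.
- G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34, 2024.
- D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. *COLT*, 2019.
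- J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10, 2000.
- M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13, 2012. arXiv:1101.4752.
- K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6, 2005.
- S. Weis. Information topologies on non-commutative state spaces. *Journal of Convex Analysis*, 21, 2014.
- S. Weis and A. Knauf. Entropy distance: New quantum phenomena. *Journal of Mathematical Physics*, 53, 2012.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

## Appendix A Supporting Results

### A.1 Matrix Analysis

The following facts are standard (Bhatia, 1997). Let $X$ be Hermitian, and let $g$ be smooth, convex and increasing.

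- **Interlacing.** The $i$th largest eigenvalue of a compression of $X$ is at most $x_i$.
- **Ky Fan's principle.** The maximum of $\operatorname{tr}(QX)$ over orthogonal projectors $Q$ of rank $r$ is $x_1+\dots+x_r$.
- **Peierls' inequality.** For any orthonormal basis $(e_i)$, $\operatorname{tr}g(X)\ge\sum_ig(\langle e_i,Xe_i\rangle)$.
- **Trace functions.** The function $\operatorname{tr}g(X)$ is convex and is increasing in the semidefinite order. Its gradient is $g'(X)$, and its Hessian is given by the Daleckii–Krein formula (2.1).

### A.2 Definable Functions

A set or function is *definable* if it is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$. Definability is preserved by composition, differentiation, and suprema over definable families. Eigenvalues are semialgebraic functions of a matrix, so $F$ is definable for both losses.

Wilkie (1996) proved that this structure is o-minimal. Two consequences are used (van den Dries and Miller, 1996).

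- **Monotonicity.** A definable function on $(0,a)$ is $C^1$ and monotone on some $(0,a')$. It therefore has a limit in $[-\infty,\infty]$ at $0$, and a bounded definable curve has finite length near $0$.
- **Choice.** A definable family of nonempty sets has a definable selection.

## Appendix B Deferred Constructions

### B.1 Proof of Theorem 6.4

Write $p=(\rho-1)/2=N/a$, with integers $N\ge3$ and $1\le a\le N$. For real $\mu,y_0,\dots,y_N$, let $X$ be the direct sum of the blocks
$$\begin{pmatrix}\mu&0\\0&-\mu\end{pmatrix},\qquad\begin{pmatrix}0&y_0\\y_0&-y_a\end{pmatrix},\qquad\begin{pmatrix}-y_{k-1}&y_k\\y_k&-y_{k+1}\end{pmatrix}\quad(1\le k<N).$$
Write $X=\mu M+\sum_ky_kY_k$. The weak learners are $M,M+Y_0,\dots,M+Y_N$, suitably scaled. The projector onto the first three coordinates lies in $\Phi_A$.

(Upper bound.) Take $\mu=0$ and $y_k=2^{k^2+1}\ell(\ell/\epsilon)^{k/a}$. Then $y_k^2=y_{k-1}y_{k+1}/4$, so each block of the third kind is at most $-\ell I$. Also $y_0^2/y_a\le\epsilon$, so the second block has one eigenvalue in $[0,\epsilon]$ and one below $-\ell$. Thus $f(X)\le3g(0)+O(\epsilon)$.

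Only three eigenvalues of these matrices stay bounded, so Lemma 3.3 and interlacing give $r=3$. Hence $C_*=0$, $\bar f=3g(0)$, the instance is non-abstaining, and $B(\epsilon)=O(\ell(\ell/\epsilon)^p)$.

(Lower bound.) Suppose $X$ has gap at most $\epsilon$. Each $-y_k$ is a diagonal entry outside the hard core, so Peierls' inequality gives $y_k\ge\ell-O(1)$.

The first two blocks contribute at least $3g(0)$ to $f(X)$. Every other block therefore contributes at most $\epsilon$, and is negative definite when $\epsilon$ is small. So $y_k^2\le y_{k-1}y_{k+1}$, which means that $\ln y_k$ is convex in $k$.

Lemma 4.2 applied to the second block gives $y_a/y_0=\Omega(y_0/\epsilon)=\Omega(\ell/\epsilon)$. By convexity,
$$y_N\ge y_0(y_a/y_0)^{N/a}=\Omega\big(\ell(\ell/\epsilon)^p\big).$$
Thus $B(\epsilon)\asymp\epsilon^{-p}\ell^{p+1}$, and Theorem 6.2 gives the exponent $2p+1=\rho$. ∎

### B.2 Proof of Corollary 7.2

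Let $G_0=\sigma_0^z$, and let $G_1,\dots,G_{2N}$ be as in Section 7. These Pauli strings are independent, and $\tau$ is a polynomial in them.

Give each of $G_0$ and $G_1$ three new qubits of its own, and give each other $G_k$ six. This makes $13N+1$ qubits in total. Let $G_k'$ be $G_k$ multiplied by $\sigma^z$ on each of its own new qubits.

The $G_k'$ are independent and have the same commutation relations as the $G_k$. So $G_k\mapsto G_k'$ extends to a $*$-isomorphism $\pi$ between the algebras they generate, and $\pi$ preserves the normalized trace. The target is $\tau'=\pi(\tau)/\operatorname{tr}\pi(\tau)$. For Hermitian $H$ in the first algebra, the relative entropy of $\tau'$ to the Gibbs state of $\pi(H)$ equals that of $\tau$ to the Gibbs state of $H$.

The products of the $G_k'$ that have weight at most $8$ are exactly $I$, the individual $G_k'$, and $G_0'G_1'$. Any other product acts on at least nine new qubits. The listed strings are images of $I$ or of terms of the Ising model, and their span contains every $\pi(Z_k)$. The construction in Theorem 3.4 uses only the $Z_k$, so the infimum is zero.

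Now let $H'$ be any combination of Pauli strings of weight at most $8$. Average it over conjugation by the Pauli strings that commute with every $G_k'$. This keeps the coefficients of products of the $G_k'$ and sets all other coefficients to zero, so it does not increase the $\ell_1$ norm.

The averaging also does not increase the relative entropy, which is convex in $H'$ and invariant under these conjugations. Up to a multiple of $I$, the result is $\pi(H_\theta)$ for an Ising Hamiltonian $H_\theta$. Theorem 7.1(1) applies to this $\theta$. ∎
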